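# Universal Approximation of Two-Layer Neural Networks by a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the universal approximation theorem of Huang (2025) for two-layer networks with generalized sigmoidal units. A telescoping sum of shifted units approximates a unit multiplied by a coordinate, so the closure of the networks contains all polynomials. The argument uses one derivative, needs no smoothing, and is the same in every dimension. It also yields the spline form of the theorem, with one local unit per knot and exactly $\binom{n+m}{m}$ global units. The original statement restricts the knots to a standard partition. We show that it is false with this restriction in two or more dimensions, and prove it with the restriction removed.

## 1 Introduction

A two-layer network can add its units but cannot multiply them. We show that it can nevertheless multiply a unit by an input coordinate, with arbitrarily small error. Universal approximation follows at once.

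### 1.1 Problem Description

Let $U=[0,1]^n$ and $m\ge1$. A *network* with $\Theta$ units is a function
$$g(x)=\sum_{j=1}^{\Theta}\lambda_j\sigma(w_j^Tx+b_j),\qquad x\in U. \tag{1.1}$$
Huang (2025) calls $\sigma\in C^m(\mathbb R)$ *generalized sigmoidal* if it increases on $(-\infty,0]$ and tends to $0$ at $-\infty$. The zero function is of course excluded. Nothing is assumed at $+\infty$.

We cite that paper's statements with the prefix H. Its main result is theorem H18, whose univariate case is theorem H7. It makes three assertions.

* **Approximation.** Networks approximate every $f\in C^m(U)$ arbitrarily well in $L^2(U)$.
* **Spline form.** The network implements a spline of degree $m$ that approximates $f$. Its local units are attached to the set $H$ of knots and may be treated as zero on one side of them.
* **Number of units.** The knots form a standard partition with $\zeta$ regions, and
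$$\Theta\ge n(\zeta^{1/n}-1)+\binom{n+m}{m}. \tag{1.2}$$

The standard partition used there is a coordinate grid (see equation H6.58 and proposition H8). When the grid has equally many slabs in each direction, the right side of inequality 1.2 is $|H|+\binom{n+m}{m}$.

We prove the approximation and the spline form with the exact count $\Theta=|H|+\binom{n+m}{m}$. The approximation is uniform, $f$ need only be continuous, and $\sigma$ need not be monotone. Our knots are in general not a grid, and proposition 1 shows that they cannot be.

### 1.2 Main Background

The theorems of Cybenko (1989) and Hornik, Stinchcombe and White (1989) require a finite limit at $+\infty$, so they do not cover this class. Among recent elementary proofs, Park and Wojtowytsch (2022) treat analytic activations, and Monico (2024) uses a bounded activation and three hidden layers.

The approximation assertion does follow from the theorem of Leshno, Lin, Pinkus and Schocken (1993) on nonpolynomial activations, for which Chong (2020) gave an algebraic proof. The simplest earlier proof we know for the whole class is that of Leshno et al., as presented by Pinkus (1999). Section 2.3 compares it with ours. We use none of these results, and no lemma of Huang (2025).

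### 1.3 Organization of the Paper

**Section 2** proves the approximation assertion (theorem 1). **Section 3** derives the spline form and the number of units (theorem 4). **Section 4** treats standard partitions and gives the counterexamples. **Section 5** discusses general activation functions.

## 2 Universal Approximation

Let $\sigma\in C^1(\mathbb R)$ be nonzero, with $\sigma(t)\to0$ as $t\to-\infty$. Denote by $V$ the closed linear span in $C(U)$ of the units $\sigma(\ell)$, where $\ell(x)=w^Tx+b$ and the entries of $w$ are nonnegative. Since $\|\cdot\|_2\le\|\cdot\|_\infty$ on $U$, uniform estimates also hold in $L^2$.

### 2.1 Multiplication by a Coordinate

**Lemma 1.** *For each $i$, we have $x_iV\subset V$.*

*Proof.* By linearity and continuity, it suffices to show that $x_i\sigma(\ell)\in V$. For $A>0$ and $h=A/N$, consider the network
$$g_{A,N}=\sum_{k=1}^{N}\big[\sigma(\ell-kh+hx_i)-\sigma(\ell-kh)\big]\in V. \tag{2.1}$$
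Let $\omega$ be the modulus of continuity of $\sigma'$ on $J=[\min_U\ell-A,\ \max_U\ell]$. Since $0\le x_i\le1$, the mean value theorem gives
$$\big|\sigma(s+hx_i)-\sigma(s)-x_i[\sigma(s+h)-\sigma(s)]\big|\le h\,\omega(h) \tag{2.2}$$
whenever $[s,s+h]\subset J$. Put $s=\ell(x)-kh$ and sum over $k$. The terms in square brackets telescope, so
$$\big\|g_{A,N}-x_i[\sigma(\ell)-\sigma(\ell-A)]\big\|_\infty\le A\,\omega(A/N). \tag{2.3}$$
Let $N\to\infty$ and then $A\to\infty$. As $\sigma(\ell-A)\to0$ uniformly on $U$, we obtain $x_i\sigma(\ell)\in V$. ∎

### 2.2 Approximation of Continuous Functions

**Theorem 1 (Universal approximation).** *Every $f\in C(U)$ is a uniform limit of networks. All entries of their weight vectors $w_j$ can be taken positive.*

*Proof.* Some constant unit $\sigma(b)$ is nonzero, so $1\in V$. By lemma 1, $V$ contains every polynomial. By the Weierstrass theorem, $V=C(U)$. A small perturbation makes nonnegative weights positive. ∎

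**Remark.** The only outside fact used is that polynomials are dense in $C(U)$. For the targets of theorem H18, which are Lipschitz with some constant $L$, Bernstein's (1912) proof is very short. Let $X_1,\dots,X_n$ be independent binomial variables with parameters $(d,x_i)$. Then $\mathbb Ef(X/d)$ is a polynomial in $x$, and
$$|f(x)-\mathbb Ef(X/d)|\le L\big(\mathbb E|X/d-x|^2\big)^{1/2}\le L\sqrt{n/(4d)}.$$

### 2.3 Related Work

The plan of reaching the polynomials by perturbing the weights is taken from Leshno et al. (1993); see also Mhaskar (1996). For the present class, their reduction to one variable and their Baire category argument can be dropped. Three steps remain:

1. Convolve $\sigma$ with a $C^\infty$ kernel, and prove that the smoothed units are limits of networks.
2. Show that, for a suitable kernel, no derivative of the smoothed activation vanishes identically.
3. Obtain the monomials from difference quotients of every order.

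Lemma 1 replaces all three by the first-order inequality 2.2. It returns the same function $\sigma$, where differentiation would return $\sigma'$, so it can be repeated with no further smoothness. The network 2.1 is explicit and has output weights $\pm1$. We do not know an earlier source for this argument.

## 3 Spline Implementation

This section applies theorem 1 twice: to truncated powers, which produces a spline, and to $\sigma$, which implements it. From now on we also assume $\sigma\in C^m(\mathbb R)$, as in theorem H18.

### 3.1 Preliminaries

A *knot* is a hyperplane meeting the interior of $U$. For a finite set $H$ of knots, $\mathfrak S_n^m(H)$ consists of the functions in $C^{m-1}(U)$ that are polynomials of degree at most $m$ on each region cut out by $H$. Write $t_+^m=\max(0,t)^m$. This space contains every function
$$S=p+\sum_{k=1}^{K}c_k(\ell_k)_+^m, \tag{3.1}$$
where $\deg p\le m$, each $\ell_k$ is affine, and each hyperplane $\{\ell_k=0\}$ belongs to $H$.

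**Definition 1 (Network derived from knots).** A network is *derived from $H$ with tolerance $\varepsilon$* if it satisfies the following conditions.

(a) It consists of $\binom{n+m}{m}$ units, called global, and one local unit $u_l=\lambda_l\sigma(w_l^Tx+b_l)$ for each $l\in H$, with $w_l\neq0$ normal to $l$.

(b) If $l^0$ denotes the side of $l$ opposite to $w_l$, then
$$\|u_l\mathbf 1_{l^0}\|_2<\varepsilon\quad(l\in H),\qquad \Big\|\sum_{l\in H}u_l\mathbf 1_{l^0}\Big\|_2<\varepsilon. \tag{3.2}$$

**Remark.** Condition (b) says that any one local unit, or all of them together, may be truncated at the knots. This is the zero-error property used in inequality H3.59 and section H6.4. Definition H15 also follows the extremal truncation hyperplane of an individual unit as $\varepsilon\to0$. We omit that limit, because the set of units must in general change with $\varepsilon$ (proposition 2).

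### 3.2 Spline Construction

**Theorem 2 (Spline construction).** *Every $f\in C(U)$ is a uniform limit of splines of the form 3.1.*

*Proof.* Apply theorem 1 to the activation $t_+^m$, which is $C^1$ when $m\ge2$. When $m=1$, the left side of inequality 2.2 vanishes unless $s<0<s+h$, and it is then at most $h$. At each $x$ this happens for at most one $k$. So inequality 2.3 holds with right side $h$, and theorem 1 still applies.

A term whose hyperplane misses the interior of $U$ is a polynomial of degree at most $m$ on $U$. Collect these terms into $p$. ∎

### 3.3 Global Units

The next lemma is the classical difference-quotient construction (Mhaskar, 1996; Pinkus, 1999). It serves only to give the exact number of global units.

**Lemma 2.** *Every polynomial of degree at most $m$ is a uniform limit of networks with $\binom{n+m}{m}$ units.*

*Proof.* Since $\sigma$ is not a polynomial, $\sigma^{(m)}$ has no zero on some open interval. By Rolle's theorem, each of $\sigma,\dots,\sigma^{(m-1)}$ has finitely many zeros there. Choose $b$ with $\sigma^{(k)}(b)\ne0$ for $0\le k\le m$.

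Write $\Delta_y\sigma(t)=\sigma(t+y)-\sigma(t)$. For a multi-index $\alpha$ with $|\alpha|\le m$, repeated use of the mean value theorem gives
$$h^{-|\alpha|}\Delta_{hx_1}^{\alpha_1}\cdots\Delta_{hx_n}^{\alpha_n}\sigma(b)=x^\alpha\sigma^{(|\alpha|)}(\xi),\qquad \xi\in[b,b+mh].$$
The right side tends uniformly to $\sigma^{(|\alpha|)}(b)x^\alpha$ as $h\to0^+$. For every such $\alpha$, the left side is a linear combination of the same $\binom{n+m}{m}$ units $\sigma(h\beta^Tx+b)$, indexed by the multi-indices with $|\beta|\le m$. ∎

### 3.4 Local Units

**Theorem 3 (Spline implementation).** *Let $S$ have the form 3.1 and let $\varepsilon>0$. There are a set $H$ of knots and a network $g$, derived from $H$ with tolerance $\varepsilon$, such that $\|S-g\|_\infty<\varepsilon$. The set $H$ consists of the knots $\{\ell_k=0\}$ and finitely many nearby parallels.*

*Proof.* Put $\eta=\varepsilon/(K+1)$. Lemma 2 supplies the global units, whose sum $g_0$ satisfies $\|p-g_0\|_\infty<\eta$. For each $k\ge1$, theorem 1 in one variable, rescaled to the interval $\ell_k(U)$, supplies a nonempty sum
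$$g_k=\sum_j\lambda_{kj}\sigma(a_{kj}\ell_k+b_{kj}),\qquad a_{kj}>0,\qquad \|c_k(\ell_k)_+^m-g_k\|_\infty<\eta.$$
Then $g=g_0+\dots+g_K$ satisfies $\|S-g\|_\infty<\varepsilon$.

Split each term of $g_1,\dots,g_K$ into equal copies of norm less than $\varepsilon$. This leaves $g$ unchanged and gives the first inequality of 3.2.

Attach to each unit of $g_k$ a hyperplane $\ell_k=\delta$, with a separate offset $\delta$ for each unit. Note that $|g_k|<\eta$ where $\ell_k\le0$. So when all offsets are zero, the second norm in 3.2 is
$$\Big\|\sum_{k=1}^Kg_k\mathbf 1_{\{\ell_k\le0\}}\Big\|_2\le K\eta<\varepsilon.$$
This norm is continuous in the offsets. We may therefore leave one unit on each original knot and assign the others to distinct nearby parallel knots. ∎

### 3.5 Multivariate Universal Approximation

**Theorem 4 (Universal approximation through splines).** *Let $n,m\ge1$, $f\in C(U)$ and $\varepsilon>0$. There are a set $H$ of knots, a spline $S\in\mathfrak S_n^m(H)$ and a network $g$, derived from $H$ with tolerance $\varepsilon$, such that*
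$$\|f-S\|_\infty<\varepsilon,\qquad\|S-g\|_\infty<\varepsilon,\qquad\Theta=|H|+\binom{n+m}{m}.$$
*If $n=1$ and $H$ cuts out $\zeta$ intervals, then $\Theta=\zeta+m$.*

*Proof.* Take $S$ from theorem 2 and apply theorem 3. When $n=1$, we have $|H|=\zeta-1$. ∎

**Remark 1.** To make every knot of $H$ an actual break of $S$, add a small multiple of the corresponding truncated power wherever it is needed.

**Remark 2.** Theorem H18 places $U$ on the positive side of each global unit. If $\sigma^{(m)}\not\equiv0$ on $(0,\infty)$, as for the logistic function, choose $b>0$ in lemma 2 and perturb the zero weight vector.

For any other $\sigma$, arrange $p=0$ in theorem 2, so that the global units can be placed anywhere with zero output weights. To do so, note that each polynomial term is a multiple of some $\ell^m$ with $\ell$ nonconstant. It is thus a combination of $m+1$ powers $(\ell-a)^m$ with distinct $a$ interior to $\ell(U)$. Each of these equals $(\ell-a)_+^m+(-1)^m(a-\ell)_+^m$.

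**Corollary 1 (Generalized tanh units).** *Suppose instead that $\sigma\in C^m(\mathbb R)$ is nonconstant and tends to a finite limit $C$ at $-\infty$. Then theorem 4 holds with one additional unit, where truncation replaces $\sigma$ by $C$.*

*Proof.* Apply theorem 4 to $\sigma-C$. One constant unit supplies the term $-C\sum_j\lambda_j$. ∎

## 4 Standard Partitions

A *grid* is a finite set of knots of the form $x_i=a$. This section recovers the implementation of grid splines (theorem H17) after refinement of the grid. It then shows that our changes to the original statements are necessary.

### 4.1 Splines on a Grid

The following description is classical; for $n=2$ see Chui and Wang (1983).

**Lemma 3.** *Every spline on a grid has the form 3.1, with each $\ell_k$ of the form $x_i-a$.*

*Proof.* Two pieces meeting along a facet in $x_j=a$ differ by a polynomial of degree at most $m$ whose derivatives of order less than $m$ vanish on that facet. The difference is therefore $c(x_j-a)^m$.

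Hence $\partial_i^mS$, which is constant on each cell, does not jump across facets with $j\ne i$. It depends on $x_i$ alone, so its jump $m!\,c$ is the same along the whole knot $x_i=a$. Subtracting $c(x_i-a)_+^m$ for every knot leaves a single polynomial. ∎

**Corollary 2 (Grid-spline implementation).** *Every spline on a grid can be approximated arbitrarily well by a network derived from a finer grid. If the finer grid has $\zeta$ cells, inequality 1.2 holds.*

*Proof.* Apply lemma 3 and theorem 3. Let the finer grid have $M_i$ slabs in direction $i$. By the inequality of arithmetic and geometric means, $|H|=\sum_i(M_i-1)\ge n(\zeta^{1/n}-1)$. ∎

### 4.2 Two Counterexamples

**Proposition 1 (Grids do not suffice).** *For $n\ge2$ and $m\ge1$, there is a nonzero polynomial $f$ such that $\|f-S\|_2\ge\|f\|_2$ for every grid $H$ and every $S\in\mathfrak S_n^m(H)$.*

*Proof.* Let $L_k$ be the Legendre polynomial of degree $k$ on $[0,1]$, and put $f=L_m(x_1)L_1(x_2)$. Both factors have mean zero, so $f$ is orthogonal to every function of a single coordinate. It is also orthogonal to $x^\alpha$ unless $\alpha_1\ge m$ and $\alpha_2\ge1$, and hence to every polynomial of degree at most $m$. By lemma 3, $f$ is orthogonal to $S$. ∎

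**Proposition 2 (A fixed spline can need unboundedly many units).** *Take the generalized sigmoidal function $\sigma(t)=e^t$ and the spline $S=(x_1-\frac12)_+^m$. For no fixed $\Theta$ is $S$ an $L^2$ limit of networks with $\Theta$ units.*

*Proof.* We use the classical Hankel test for exponential sums. Put $h=1/(2\Theta+2)$. For $x\in U$ with $h<x_1<2h$, let
$$M_g(x)=\big[g(x+(i+j)he_1)\big]_{i,j=0}^{\Theta}.$$
Each unit contributes a matrix of rank at most one, so $\det M_g(x)=0$ for every network $g$ with $\Theta$ units. An $L^2$ convergent sequence has a subsequence converging almost everywhere. If $S$ were such a limit, then $\det M_S(x)=0$ for almost every such $x$.

But the entries of $M_S(x)$ are zero for $i+j<\Theta$ and positive for $i+j=\Theta$. Its determinant is therefore nonzero. ∎

**Remark.** Thus the right side of inequality 1.2 is not a sufficient number of units when the knots are fixed before the accuracy. It is not a necessary number either, since $f=\sigma(x_1)$ needs only one unit.

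## 5 Discussion

The multiplication argument does not depend essentially on the limit at $-\infty$. For any continuous $\psi$, let $V_\psi$ be the closed span of its units, and put $\nabla_A\psi(t)=\psi(t)-\psi(t-A)$. The function $F(t)=\int_0^A\psi(t-c)\,dc$ has derivative $\nabla_A\psi$, and Riemann sums show that $F(\ell)\in V_\psi$. Letting $h\to0^+$ in $[F(\ell+hx_i)-F(\ell)]/h$ gives
$$x_iV_{\nabla_A\psi}\subset V_\psi.$$
By iteration, $V_\psi$ contains every monomial of degree $k$, provided that $\nabla_A^k\psi\not\equiv0$ for some $A$. If there is no such $A$, then $\psi$ agrees with a polynomial on each lattice $2^{-j}\mathbb Z$. These polynomials coincide on $\mathbb Z$, so they are equal, and $\psi$ is a polynomial by continuity. This recovers the density theorem of Leshno et al. (1993) for all continuous nonpolynomial activations.

Our results are existence statements. They give no bound on $|H|$, and the truncation errors in theorem 3 are small because of cancellation and small output weights, not because each unit is steep. Whether back-propagation finds networks of this kind is a separate question.
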